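\documentclass[oneside]{amsart}

\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Kc}{\bar{\mathsf{K}}}
\newcommand{\Kd}{\bar{\mathsf{K}}^{*}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\ip}[2]{\left\langle #1 \,\middle|\, #2 \right\rangle}
\newcommand{\nm}[1]{\lVert #1 \rVert}

\begin{document}

\title[Carath\'eodory number via a trace bound]{Carath\'eodory number of
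homogeneous convex cones via a trace bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous cone; Carath\'eodory number; selfdual cone}
\subjclass[2020]{90C25; 52A20}

\begin{abstract}
We give a short proof of Chua's characterization of the homogeneous convex
cones whose rank equals the Carath\'eodory number of their closure, or of
their dual cone, including its conclusion on faces. Under his dimension
condition, each extreme summand of the identity has normalized trace at
most one, whereas the normalized trace of the identity is the rank. When
the condition fails, the parallelogram law replaces three extreme summands
by two. We also shorten the two applications, to selfdual cones and to
sparse spectrahedral cones.
\end{abstract}

\maketitle

\section{Introduction}

An open convex cone $\K$ that contains no line is homogeneous if any of its
points can be moved to any other by a linear automorphism of $\K$. We
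compare two invariants of such a cone. One is its rank, in the sense of
Vinberg \cite{Vin63}. The other is the Carath\'eodory number $\kappa_{\Kc}$
of its closure: if $\kappa_{\Kc}(x)$ is the least number of terms in an
expression of $x \in \Kc$ as a sum of points on extreme rays, then
$\kappa_{\Kc} = \max_{x} \kappa_{\Kc}(x)$.

G\"uler and Tun\c{c}el \cite{GulTun98} showed that $\kappa_{\Kc}$ never
exceeds the rank, and that the two are equal for selfdual cones; other
proofs of this equality are in \cite{TruTun04,ItoLou17}. Chua
\cite[Theorem~4.3]{Chua25} determined all cases of equality, both for the
closure and for the dual cone. His criterion concerns the dimensions of the
blocks in Ishi's matrix representation of the cone, and he showed that
equality then holds on every face. His proof, the only one we know, sets up
eight families of identities for multiplication operators and their
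adjoints. It obtains sufficiency by taking a minimal face on which equality
fails, moving one summand by an automorphism, and projecting the others to
a smaller face, where the identities show that they remain on extreme rays.

We prove the same theorem by counting with a trace. The model is the
familiar argument that a Parseval frame in $\R^{n}$ has at least $n$
vectors: if $I = \sum_{a=1}^{m} \lambda_{a} w_{a} w_{a}^{\top}$ with unit
vectors $w_{a}$ and $\lambda_{a} > 0$, then testing against $w_{a}$ gives
$\lambda_{a} \leq 1$, and the trace gives $n = \sum_{a} \lambda_{a} \leq
m$. For a homogeneous cone, the summands come from block rows of triangular
matrices and the tests from block columns. Our main observation,
Proposition~\ref{prop:partner}, is that Chua's condition lets us write down
the required test, one block at a time. The count applies to all faces at
once, and exchanging rows with columns gives the dual statement. It needs
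neither an induction on faces nor projections of extreme rays, and the
single identity $\nm{AB} = \nm{A} \nm{B}$ takes the place of the operator
calculus. For necessity we keep Chua's pair of extreme rays, but choose it
so that the sum is already diagonal.

The proof takes from the literature only Ishi's representation theorem, the
equality of the ranks of a cone and its dual, and textbook facts on faces
of convex sets. No result of \cite{Chua25} is assumed.

We then revisit the two applications in \cite{Chua25}. When equality holds
for both the closure and the dual cone, our tests exhibit the cone as
selfdual under an explicit inner product. This avoids the decomposition
into indecomposable cones and Vinberg's criterion for selfduality
\cite{Vin65}. For the characterization of homogeneous sparse spectrahedral
cones, stated by Letac and Massam \cite{LetMas07} and proved by Ishi
\cite{Ishi13}, we find a vertex adjacent to all others, and so avoid the
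enumeration of cones of rank four.

\subsection{Organization}

Section~\ref{sec:rep} recalls the matrix representation, and
Section~\ref{sec:faces} derives the known description of faces from it by
Gaussian elimination. The characterization is proved in
Section~\ref{sec:cara}. Section~\ref{sec:app} contains the applications.

\subsection{Notations and conventions}

We write $\Sy^{n}$ for the space of real symmetric matrices of order $n$,
$\Sy^{n}_{+}$ and $\Sy^{n}_{++}$ for its positive semidefinite and positive
definite cones, $I$ for the identity, and $\ip{X}{Y} = \trace(X^{\top} Y)$.
Orthogonality, adjoints and dual cones refer to this inner product unless
another is named. Given a partition $n = n_{1} + \dotsb + n_{r}$, the block
$X_{ij}$ of a matrix $X$ is regarded as an $n$-by-$n$ matrix that vanishes
outside block position $(i, j)$. Thus $X = \sum_{i,j} X_{ij}$. The diagonal
blocks of $I$ are $E_{1}, \dotsc, E_{r}$. The rank of a face means the rank
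of its relative interior.

\section{Spectrahedral representations of homogeneous convex cones}
\label{sec:rep}

For $1 \leq i \leq j \leq r$, let $\V_{ij}$ be a linear space of matrices
supported in block position $(i, j)$, with $\V_{ii} = \R E_{i}$, such that
\begin{enumerate}[label={[V\arabic*]},ref={[V\arabic*]}]
\item\label{V1} $AB \in \V_{ik}$ if $A \in \V_{ij}$, $B \in \V_{jk}$ and $i
\leq j \leq k$;
\item\label{V2} $A^{\top} B \in \V_{jk}$ if $A \in \V_{ij}$, $B \in
\V_{ik}$ and $i \leq j < k$;
\item\label{V3} $A^{\top} A \in \R E_{j}$ if $A \in \V_{ij}$ and $i \leq
j$.
\end{enumerate}
Put
\[
\T := \bigoplus_{i \leq j} \V_{ij}, \qquad
\V := \{T + T^{\top} \mid T \in \T\}, \qquad
\K := \Sy^{n}_{++} \cap \V.
\]
As in \cite{Chua25}, such a cone $\K$ is called an \emph{Ishi spectrahedral
representation}.

\begin{theorem}[Ishi \cite{Ishi15}]
The cone $\K$ is homogeneous of rank $r$. Up to linear isomorphism, all
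homogeneous convex cones arise in this way.
\end{theorem}

We fix an arbitrary representation. Its closure is $\Kc = \Sy^{n}_{+} \cap
\V$, and its dual cone is
\[
\Kd := \{Y \in \V \mid \ip{X}{Y} \geq 0 \text{ for all } X \in \Kc\}.
\]
The interior of $\Kd$ is again homogeneous of rank $r$ \cite{Vin63}. The
orthogonal projection $\proj_{\V} : \Sy^{n} \to \V$ acts block by block and
maps $\Sy^{n}_{+}$ into $\Kd$. In particular, $\Kc \subseteq \Kd$.

\subsection{A triangular group of linear automorphisms}

By \ref{V1}, $\T$ is an algebra. Since the inverse of a matrix is a
polynomial in it, the elements of $\T$ with positive diagonal form a group
$\T_{++}$. By \ref{V2} and \ref{V3}, $T^{\top} T \in \V$ for all $T \in
\T$. Polarization then gives $T^{\top} (U + U^{\top}) T = T^{\top} (UT) +
(UT)^{\top} T \in \V$ for all $T, U \in \T$. Hence, for $T \in \T_{++}$,
the mutually adjoint maps
\[
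\cT_{T} X := T^{\top} X T \qquad \text{and} \qquad
\cT^{*}_{T} Y = \proj_{\V}(T Y T^{\top})
\]
are linear automorphisms of $\Kc$ and of $\Kd$, respectively.

\subsection{The pairing with the dual cone}

Let $J := \sum_{i} E_{i} / n_{i}$. The \emph{normalized trace} $\ip{X}{J}$
counts each diagonal block of $X \in \V$ once. For $T \in \T$, define
\[
P(T) := T^{\top} T \in \Kc, \qquad
Q(T) := \proj_{\V}(T J T^{\top}) \in \Kd, \qquad
\nm{T}^{2} := \trace(T J T^{\top}).
\]
These quadratic maps and this norm are standard tools; cf.\@
\cite{Vin63,GraIsh14}. Cyclicity of the trace gives
\begin{equation}\label{eq:pairing}
\ip{P(S)}{Q(T)} = \nm{ST}^{2} \qquad (S, T \in \T).
\end{equation}
Note that $P(I) = I$, $Q(I) = J$ and $\nm{T}^{2} = \sum_{i \leq j}
\nm{T_{ij}}^{2}$. For $A \in \V_{ij}$ and $B \in \V_{jk}$, property
\ref{V3} gives
\begin{equation}\label{eq:norm}
A^{\top} A = \nm{A}^{2} E_{j}, \qquad \text{and hence} \qquad
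\nm{AB} = \nm{A} \nm{B}.
\end{equation}
A \emph{row} is an element of some $E_{i} \T$, and a \emph{column} is an
element of some $\T E_{k}$. The word \emph{unit} refers to the norm
$\nm{\cdot}$.

\section{Facial structure of homogeneous convex cones}
\label{sec:faces}

The results of this section are known; see \cite{Ishi00} for the orbits and
\cite{TruTun04,GouItoLou25,Chua25} for the extreme rays and faces. We prove
them to keep the paper self-contained. For $\B \subseteq \{1, \dotsc, r\}$,
let
\[
I^{\B} := \sum_{i \in \B} E_{i} = P(I^{\B}), \qquad
J^{\B} := \sum_{i \in \B} E_{i} / n_{i} = Q(I^{\B}), \qquad
\V^{\B} := I^{\B} \, \V \, I^{\B},
\]
and let $\F_{\B} := \Kc \cap \V^{\B}$ and $\F^{*}_{\B} := \Kd \cap
\V^{\B}$.

We first note that \emph{if a diagonal block of $Y \in \Kd$ vanishes, then
so do the block row and block column through it}. Indeed, for $i < j$ and
$A = Y_{ij}$, the quadratic form
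\[
\ip{P(s E_{i} + t A)}{Y} = s^{2} \trace Y_{ii} + 2 s t \ip{A}{A} + t^{2}
\nm{A}^{2} \trace Y_{jj}
\]
in $(s, t)$ is nonnegative, so $A = 0$ if $Y_{ii}$ or $Y_{jj}$ is zero. This
applies to $\Kc \subseteq \Kd$ as well.

\begin{proposition}\label{prop:orbits}
Every point of $\Kc$ equals $\cT_{T} I^{\B}$ for some $T \in \T_{++}$ and
some $\B$. Dually, every point of $\Kd$ equals $\cT^{*}_{T} J^{\B}$ for
some $T \in \T_{++}$ and some $\B$.
\end{proposition}
\begin{proof}
Given $X \in \Kc$, take $i = 1, \dotsc, r$ in turn. If $X_{ii} = 0$, block
row $i$ is already zero. If $X_{ii} = x E_{i}$ with $x > 0$, replace $X$ by
$\cT_{U} X$, where $U = I - x^{-1} \sum_{k > i} X_{ik}$. This clears the
off-diagonal blocks in row and column $i$, and those cleared earlier remain
zero.

Given $Y \in \Kd$, take $i = r, \dotsc, 1$ instead. If $Y_{ii} = y E_{i}$
with $y > 0$, replace $Y$ by $\cT^{*}_{U} Y$, where $U = I - y^{-1} \sum_{k
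< i} Y_{ki}$. The effect is the same, because $\proj_{\V}$ keeps zero
blocks zero.

In both cases we reach a nonnegative diagonal matrix, which a diagonal
element of $\T_{++}$ scales to some $I^{\B}$, respectively $J^{\B}$.
\end{proof}

\begin{proposition}\label{prop:faces}
The nonzero faces of $\Kc$ are the sets $\cT_{T} \F_{\B}$, and those of
$\Kd$ are the sets $\cT^{*}_{T} \F^{*}_{\B}$, with $T \in \T_{++}$ and $\B
\neq \emptyset$. Their relative interiors are homogeneous of rank $|\B|$.
The nonzero points on extreme rays of $\Kc$ and of $\Kd$ are, respectively,
\[
P(E_{i} T) \qquad \text{and} \qquad Q(T E_{i})
\qquad (T \in \T_{++}, \ 1 \leq i \leq r).
\]
\end{proposition}
\begin{proof}
By the remark on vanishing diagonal blocks, $\F_{\B}$ and $\F^{*}_{\B}$ are
the faces exposed by $I - I^{\B}$. Relative to $\V^{\B}$, both $I^{\B}$ and
$J^{\B}$ are interior points of $\F_{\B}$, and so of $\F^{*}_{\B} \supseteq
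\F_{\B}$. Two faces whose relative interiors meet are equal
\cite[Corollary~18.1.2]{Rock70}. The first assertion therefore follows by
applying Proposition~\ref{prop:orbits} to a relative interior point of a
given face.

The face $\F_{\B}$ is the closure of the Ishi spectrahedral representation
formed by the $\V_{ij}$ with $i, j \in \B$. Its dual cone in $\V^{\B}$ is
$\F^{*}_{\B}$, because the orthogonal projection $X \mapsto I^{\B} X
I^{\B}$ maps $\Kc$ onto $\F_{\B}$. So both have rank $|\B|$. They are rays
exactly when $|\B| = 1$, and we have $\cT_{T} I^{\{i\}} = P(E_{i} T)$ and
$\cT^{*}_{T} J^{\{i\}} = Q(T E_{i})$.
\end{proof}

\section{Carath\'eodory numbers of homogeneous convex cones}
\label{sec:cara}

Automorphisms preserve Carath\'eodory numbers, and each $E_{i}$ spans an
extreme ray of both cones. So Proposition~\ref{prop:orbits} gives
\begin{equation}\label{eq:reduction}
\begin{aligned}
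\kappa_{\Kc} &= \max_{\B} \kappa_{\Kc}(I^{\B}), &\qquad
\kappa_{\Kc}(I^{\B}) &\leq |\B|,
\\
\kappa_{\Kd} &= \max_{\B} \kappa_{\Kd}(J^{\B}), &
\kappa_{\Kd}(J^{\B}) &\leq |\B|.
\end{aligned}
\end{equation}
Chua's conditions for these maxima to equal $r$ are, respectively,
\begin{align}
\dim \V_{ik} &= \dim \V_{jk} \quad \text{whenever } i < j < k \text{ and }
\V_{ij} \neq \{0\}, \tag{C}\label{C}
\\
\dim \V_{ik} &= \dim \V_{ij} \quad \text{whenever } i < j < k \text{ and }
\V_{jk} \neq \{0\}. \tag{C$^{*}$}\label{Cd}
\end{align}
By \eqref{eq:norm}, multiplication by a nonzero block is injective on
either side. Thus the conditions say that we can divide:
\begin{align*}
\eqref{C} &\iff A \V_{jk} = \V_{ik} \text{ for all } i \leq j < k \text{
and all nonzero } A \in \V_{ij},
\\
\eqref{Cd} &\iff \V_{ij} A = \V_{ik} \text{ for all } i < j \leq k \text{
and all nonzero } A \in \V_{jk}.
\end{align*}
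The added cases, $i = j$ in the first line and $j = k$ in the second,
always hold.

\subsection{A necessary condition for equality}

The two extreme rays with opposite signs below come from
\cite[\S4.2]{Chua25}. Our choice of $B$ removes the need to factor their
sum.

\begin{proposition}\label{prop:necessary}
If \eqref{C} fails, then $\kappa_{\Kc}(I) < r$. Dually, if \eqref{Cd}
fails, then $\kappa_{\Kd}(J) < r$.
\end{proposition}
\begin{proof}
If \eqref{C} fails, there are $i < j < k$ and unit blocks $A \in \V_{ij}$
and $B \in \V_{ik}$ with $B$ orthogonal to $A \V_{jk}$. Then $A^{\top} B$
is orthogonal to $\V_{jk}$ and lies in it by \ref{V2}, so it is zero. Hence
$P(A + B) = E_{j} + E_{k}$, and the parallelogram law gives
\[
P(E_{i} + A + B) + P(E_{i} - A - B) = 2 I^{\{i,j,k\}}.
\]
Both terms on the left lie on extreme rays by Proposition~\ref{prop:faces}.
So three of the terms in $I = E_{1} + \dotsb + E_{r}$ can be replaced by
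two.

If \eqref{Cd} fails, there are $i < j < k$ and unit blocks $A \in \V_{jk}$
and $B \in \V_{ik}$ with $B$ orthogonal to $\V_{ij} A$. Then $B J A^{\top}
= B A^{\top} / n_{k}$ is orthogonal to $\V_{ij}$, while the diagonal blocks
$B J B^{\top}$ and $A J A^{\top}$ have trace one. Hence $Q(A + B) =
J^{\{i,j\}}$, and we conclude in the same way from
\[
Q(E_{k} + A + B) + Q(E_{k} - A - B) = 2 J^{\{i,j,k\}}. \qedhere
\]
\end{proof}

\subsection{A characterization of equality}

In the count for $\Sy^{n}_{+}$, each unit vector is tested against itself.
Division supplies a substitute for this test.

\begin{proposition}\label{prop:partner}
Under \eqref{C}, for each unit row $W$ there is a unit column $C$ with
$\nm{WC} = 1$. Dually, under \eqref{Cd}, for each unit column $C$ there is
a unit row $W$ with $\nm{WC} = 1$.
\end{proposition}
\begin{proof}
Let $W_{ik}$ be the last nonzero block of $W \in E_{i} \T$, and let $U =
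W_{ik} / \nm{W_{ik}}$. For each $j$ with $W_{ij} \neq 0$, choose $C_{jk}
\in \V_{jk}$ such that
\[
W_{ij} C_{jk} = \nm{W_{ij}}^{2} \, U.
\]
This is possible by \eqref{C} when $j < k$, and with $C_{kk} = \nm{W_{ik}}
E_{k}$ when $j = k$. Let $C$ be the sum of the chosen blocks. By
\eqref{eq:norm}, $\nm{C_{jk}} = \nm{W_{ij}}$, so $C$ is a unit column.
Summing the displayed equations gives $WC = U$.

Dually, let $C_{ik}$ be the first nonzero block of $C \in \T E_{k}$, and
let $U = C_{ik} / \nm{C_{ik}}$. For each $j$ with $C_{jk} \neq 0$, solve
$W_{ij} C_{jk} = \nm{C_{jk}}^{2} \, U$ for $W_{ij} \in \V_{ij}$, by
\eqref{Cd} when $j > i$ and with $W_{ii} = \nm{C_{ik}} E_{i}$ when $j = i$.
The sum $W$ of these blocks is a unit row with $WC = U$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.3]{Chua25}}]\label{thm:main}
Let $\K$ be any Ishi spectrahedral representation of a homogeneous convex
cone of rank $r$. Then $\kappa_{\Kc} = r$ if and only if \eqref{C} holds,
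and then each nonzero face of $\Kc$ has Carath\'eodory number equal to its
rank.

Dually, $\kappa_{\Kd} = r$ if and only if \eqref{Cd} holds, and then each
nonzero face of $\Kd$ has Carath\'eodory number equal to its rank.
\end{theorem}
\begin{proof}
Both conditions are necessary by \eqref{eq:reduction} and
Proposition~\ref{prop:necessary}.

Assume \eqref{C}. By Proposition~\ref{prop:faces}, an expression of
$I^{\B}$ as a sum of $m$ nonzero points on extreme rays has the form
\[
I^{\B} = \sum_{a=1}^{m} \lambda_{a} P(W_{a})
\]
with unit rows $W_{a}$ and $\lambda_{a} > 0$. Take unit columns $C_{a}$
with $\nm{W_{a} C_{a}} = 1$. Pairing with $Q(C_{a})$ and using
\eqref{eq:pairing}, we get
\[
\lambda_{a} \leq \sum_{b=1}^{m} \lambda_{b} \nm{W_{b} C_{a}}^{2} =
\nm{I^{\B} C_{a}}^{2} \leq 1.
\]
Pairing with $J$ now gives $|\B| = \sum_{a} \lambda_{a} \leq m$. Since the
extreme rays of $\F_{\B}$ are extreme rays of $\Kc$, this shows that
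$\kappa_{\F_{\B}} \geq |\B|$. The reverse inequality is
\eqref{eq:reduction} for the representation indexed by $\B$. By
Proposition~\ref{prop:faces}, this settles all nonzero faces, including
$\Kc$ itself.

Assume \eqref{Cd}, and let $J^{\B} = \sum_{a=1}^{m} \lambda_{a} Q(C_{a})$
with unit columns $C_{a}$ and $\lambda_{a} > 0$. Take unit rows $W_{a}$
with $\nm{W_{a} C_{a}} = 1$. Pairing with $P(W_{a})$ gives $\lambda_{a}
\leq \nm{W_{a} I^{\B}}^{2} \leq 1$, and pairing with $I$ gives $|\B| =
\sum_{a} \lambda_{a} \leq m$. As before, $\kappa_{\F^{*}_{\B}} = |\B|$,
which settles all nonzero faces of $\Kd$.
\end{proof}

\section{Applications to selfdual cones and sparse spectrahedral cones}
\label{sec:app}

\subsection{Characterization of selfdual homogeneous convex cones}

A cone is selfdual if its closure equals its dual cone under some inner
product. By \eqref{eq:norm}, the norm of a single block $A \in \V_{ij}$ is
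its spectral norm $\nm{A}_{2}$. Therefore
\[
(X \mid X) := \sum_{i} \nm{X_{ii}}^{2} + 2 \sum_{i < j} \nm{X_{ij}}^{2} =
\sum_{i,j=1}^{r} \nm{X_{ij}}_{2}^{2}
\]
defines an inner product on $\V$, the standard inner product of
\cite{GraIsh14}. Define the linear isomorphism $\cH$ of $\V$ by $(X \mid
\cH Y) = \ip{X}{Y}$. The dual cone of $\Kc$ under the standard inner
product is then $\cH \Kd$.

\begin{proposition}\label{prop:inclusions}
If \eqref{C} holds, then $\Kc \subseteq \cH \Kd$. Dually, if \eqref{Cd}
holds, then $\cH \Kd \subseteq \Kc$.
\end{proposition}
\begin{proof}
Let $W \in E_{i} \T$ be a unit row and $C \in \T E_{k}$ a unit column. Then
\[
(P(W) \mid P(W)) = \sum_{j,l} \nm{W_{ij}^{\top} W_{il}}_{2}^{2} \leq
\sum_{j,l} \nm{W_{ij}}^{2} \nm{W_{il}}^{2} = 1,
\]
and, for every $X \in \V$, the Cauchy--Schwarz inequality gives
\[
(X \mid \cH Q(C)) = \frac{\trace(C^{\top} X C)}{n_{k}} \leq \sum_{j,l}
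\nm{C_{jk}} \nm{X_{jl}}_{2} \nm{C_{lk}} \leq (X \mid X)^{1/2}.
\]
So $P(W)$ and $\cH Q(C)$ have length at most one. Their inner product is
$\nm{WC}^{2}$, and hence $\nm{WC} = 1$ forces $P(W) = \cH Q(C)$. Thus, by
Proposition~\ref{prop:partner}, every $P(W)$ lies in $\cH \Kd$ under
\eqref{C}, and every $\cH Q(C)$ lies in $\Kc$ under \eqref{Cd}. These
points generate $\Kc$ and $\cH \Kd$, respectively, by
Proposition~\ref{prop:orbits}.
\end{proof}

\begin{theorem}[{\cite[Theorem~5.3]{Chua25}}]
A homogeneous convex cone $\K$ of rank $r$ is selfdual if and only if
$\kappa_{\Kc} = \kappa_{\Kd} = r$.
\end{theorem}
\begin{proof}
If both numbers equal $r$, then Theorem~\ref{thm:main} and
Proposition~\ref{prop:inclusions} give $\Kc = \cH \Kd$. For the converse we
quote the theorem of G\"uler and Tun\c{c}el \cite[Lemma~4.1]{GulTun98} that
$\kappa_{\Kc} = r$ for a selfdual homogeneous cone. Then $\kappa_{\Kd} = r$
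too, since $\Kd$ is linearly isomorphic to $\Kc$.
\end{proof}

\subsection{Characterization of homogeneous sparse spectrahedral cones}

For a simple graph $G$ on $\{1, \dotsc, N\}$, let $\V(G)$ consist of the
matrices in $\Sy^{N}$ whose off-diagonal entries vanish at the non-edges of
$G$. The \emph{sparse spectrahedral cone} of $G$ is $\K(G) := \Sy^{N}_{++}
\cap \V(G)$. The graph is \emph{homogeneous chordal} if its vertices can be
ordered so that
\begin{equation}\label{eq:order}
\text{if $i < j < k$ and $ij$ is an edge, then $ik$ is an edge exactly when
$jk$ is;}
\end{equation}
see \cite{TunVan23} for equivalent definitions.

\begin{theorem}[{\cite[Theorem~A]{Ishi13}, \cite[Theorems~5.4
and~5.6]{Chua25}}]\label{thm:sparse}
The cone $\K(G)$ is homogeneous if and only if $G$ is homogeneous chordal.
Its rank and the Carath\'eodory number of its closure are then both $N$.
\end{theorem}
\begin{proof}
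Under \eqref{eq:order}, $\K(G)$ is an Ishi spectrahedral representation
with $N$ blocks of size one, and it satisfies \eqref{C}. This gives
sufficiency and, by Theorem~\ref{thm:main}, the last assertion.

Conversely, let $\K(G)$ be homogeneous. We use induction on $N$, the case
$N = 1$ being trivial. Induced subgraphs correspond to faces of $\Kc(G)$,
so their cones are homogeneous by Proposition~\ref{prop:faces}. If $G$ is
disconnected, we order its components one after another. If some vertex is
adjacent to all others, we order the rest and put it last. (This recursion
goes back to Wolk \cite{Wolk62}.) It remains to find such a vertex when $G$
is connected. Identify $\K(G)$ linearly with an Ishi spectrahedral
representation $\K$ of rank $r$.

We first show that \eqref{C} holds, by the comparison of chains used in
\cite[Theorem~5.4]{Chua25}. Proposition~\ref{prop:faces}, applied also to
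each $\F_{\B}$, shows that a strictly increasing chain of nonzero faces has
at most $r$ members, and that each extreme ray begins a chain with $r$
members. The leading principal submatrices in $\Kc(G)$ give a chain with
$N$ members, so $N \leq r$. The smallest face of $\Kc(G)$ containing $X$
consists of the $X' \in \Kc(G)$ such that $X - \epsilon X' \in \Sy^{N}_{+}$
for some $\epsilon > 0$, that is, whose range lies in the range of $X$. So
the matrix rank of relative interior points increases strictly along a
chain. Hence $r = N$, and each extreme ray of $\Kc(G)$ is spanned by a
matrix $u u^{\top}$. The identity matrix then needs $N$ extreme summands,
and Theorem~\ref{thm:main} gives \eqref{C}.

Call two extreme rays \emph{linked} unless the smallest face containing
both has dimension two. By the description of smallest faces just given,
applied to $u u^{\top} + v v^{\top}$, the rays of $u u^{\top}$ and $v
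v^{\top}$ in $\Kc(G)$ are linked exactly when $u v^{\top} + v u^{\top} \in
\V(G)$. In particular, for the standard basis vectors $e_{a}$, the rays of
$e_{a} e_{a}^{\top}$ and $e_{b} e_{b}^{\top}$ are linked when $ab$ is an
edge.

Let $\B = \{i \mid \V_{ir} \neq \{0\}\}$, which contains $r$, and let $\B'$
be its complement. By \eqref{C}, $\V_{ij} = \{0\}$ when just one of $i, j$
is in $\B$, so $\Kc = \F_{\B} \oplus \F_{\B'}$. Each extreme ray lies in
one summand, and rays in different summands are not linked. As $G$ is
connected, all the $e_{a} e_{a}^{\top}$ lie in the same summand. Their sum
is an interior point, so $\B'$ is empty.

Every $\cT_{T}$ fixes the ray of $E_{r}$. For $i < r$, the smallest face
containing $E_{r}$ and $\cT_{T} E_{i}$ is therefore $\cT_{T} \F_{\{i,r\}}$,
of dimension $2 + \dim \V_{ir} > 2$. So the ray of $E_{r}$ is linked to
every extreme ray. Let $v v^{\top}$ span this ray in $\Kc(G)$, and choose
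$b$ with $v_{b} \neq 0$. For each $a \neq b$, the matrix $v e_{a}^{\top} +
e_{a} v^{\top} \in \V(G)$ has the nonzero entry $v_{b}$ at $(b, a)$. Thus
$b$ is adjacent to all other vertices.
\end{proof}

\begin{corollary}[{\cite[Corollary~5.5]{Chua25}}]
If $\K(G)$ is homogeneous, then its dual cone has Carath\'eodory number $N$
if and only if every connected component of $G$ is complete.
\end{corollary}
\begin{proof}
Order the vertices as in \eqref{eq:order}, so that $\K(G)$ is an Ishi
spectrahedral representation satisfying \eqref{C}. Together, \eqref{C} and
\eqref{Cd} say precisely that no three vertices span exactly two edges,
which means that all components are complete. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Chua25}
C.~B. Chua, \emph{Carath\'eodory number of homogeneous convex cones},
arXiv:2511.17051, 2025.

\bibitem{GouItoLou25}
J.~Gouveia, M.~Ito, and B.~F. Louren\c{c}o, \emph{Faces of homogeneous
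cones and applications to homogeneous chordality}, arXiv:2501.09581, 2025.

\bibitem{GraIsh14}
P.~Graczyk and H.~Ishi, \emph{Riesz measures and Wishart laws associated to
quadratic maps}, J. Math. Soc. Japan \textbf{66} (2014), 317--348.

\bibitem{GulTun98}
O.~G\"uler and L.~Tun\c{c}el, \emph{Characterization of the barrier
parameter of homogeneous convex cones}, Math. Program. \textbf{81} (1998),
55--76.

\bibitem{Ishi00}
H.~Ishi, \emph{Positive Riesz distributions on homogeneous cones}, J. Math.
Soc. Japan \textbf{52} (2000), 161--186.

\bibitem{Ishi13}
H.~Ishi, \emph{On a class of homogeneous cones consisting of real symmetric
matrices}, Josai Math. Monogr. \textbf{6} (2013), 71--80.

\bibitem{Ishi15}
H.~Ishi, \emph{Matrix realization of a homogeneous cone}, Geometric Science
of Information, Lecture Notes in Comput. Sci., vol. 9389, Springer, 2015,
pp.~248--256.

\bibitem{ItoLou17}
M.~Ito and B.~F. Louren\c{c}o, \emph{A bound on the Carath\'eodory number},
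Linear Algebra Appl. \textbf{532} (2017), 347--363.

\bibitem{LetMas07}
G.~Letac and H.~Massam, \emph{Wishart distributions for decomposable
graphs}, Ann. Statist. \textbf{35} (2007), 1278--1323.

\bibitem{Rock70}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press,
1970.

\bibitem{TruTun04}
V.~A. Truong and L.~Tun\c{c}el, \emph{Geometry of homogeneous convex cones,
duality mapping, and optimal self-concordant barriers}, Math. Program.
\textbf{100} (2004), 295--316.

\bibitem{TunVan23}
L.~Tun\c{c}el and L.~Vandenberghe, \emph{Linear optimization over
homogeneous matrix cones}, Acta Numer. \textbf{32} (2023), 675--747.

\bibitem{Vin63}
\`E.~B. Vinberg, \emph{The theory of convex homogeneous cones}, Trans.
Moscow Math. Soc. \textbf{12} (1963), 340--403.

\bibitem{Vin65}
\`E.~B. Vinberg, \emph{The structure of the group of automorphisms of a
homogeneous convex cone}, Trans. Moscow Math. Soc. \textbf{13} (1965),
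63--93.

\bibitem{Wolk62}
E.~S. Wolk, \emph{The comparability graph of a tree}, Proc. Amer. Math.
Soc. \textbf{13} (1962), 789--795.

\end{thebibliography}

\end{document}
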